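# When Extra Rounds Do Not Help: Constant-Round Refereed Games Equal PSPACE via Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-player zero-sum games with imperfect information and perfect recall. When such a game is solved by online learning, the losses at an information set are scaled by the probability that the opponent and chance reach it. Standard guarantees pay separately for the range of every information set, so their iteration counts are polynomial in the size of the game. We give a self-play algorithm that avoids this cost, as the range-free expert algorithms of Moulin, Esposito and van der Hoeven avoid a similar one. If every play has at most $D$ turns, each of at most $M$ moves among at most $A$ actions, it finds an $\varepsilon$-equilibrium in $O(M\log A)^{2D+1}/\varepsilon$ iterations, whatever the number of information sets. As a consequence, private-coin refereed games with any constant number of rounds decide exactly PSPACE. Feige and Kilian (1997) proved this for one round, and to our knowledge the case of two or more rounds has remained open. Our result also allows polynomially many messages, provided the referee switches between the provers a constant number of times. This was previously known for one switch.

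## 1 Introduction

We study the problem of solving a zero-sum game given as a tree with $N$ nodes. Two players, Min and Max, choose strategies $x$ and $y$, and Min pays Max an expected amount $U(x,y)\in[-1,1]$. Each player sees only part of what has happened. The goal is to find strategies with small duality gap

$$\operatorname{Gap}(x,y)=\max_{y'}U(x,y')-\min_{x'}U(x',y).$$

Our first goal is to reach a small gap in a number of iterations that is only polylogarithmic in $N$. Our second goal is to determine the power of *refereed games*, in which a polynomial-time referee privately questions two competing provers. Feige and Kilian (1997) showed that one round gives PSPACE and that polynomially many rounds give EXP. For two rounds, the best upper bound we know of is EXP. The goals are linked because a refereed game is a tree of exponential size, on which polylogarithmically many parallel iterations can be simulated in polynomial space.

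The obstacle resembles one that Moulin, Esposito and van der Hoeven (2025) identified for heavy-tailed experts. There, a regret bound containing the largest of all losses is ruined by rare large values, even if every second moment is bounded. In a game, the opponent directs a total probability of one among many information sets. A typical set is rarely reached, but each may be reached with high probability at some iteration. Bounds that add up these ranges are polynomial in $N$.

Moulin et al. give every expert a learning rate determined by its own observed scale. They charge changes in these rates under the learner's own distribution, and they clip large increments coordinate by coordinate. Our learning rates likewise follow observed scales, and we obtain the following.

1. For games with at most $D$ turns, Algorithm 1 reaches gap $\varepsilon$ in $O(M\log A)^{2D+1}/\varepsilon$ iterations, each using $O(N)$ arithmetic operations.
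2. For every constant $k\ge1$, refereed games with $k$ rounds decide exactly PSPACE.
3. More generally, a refereed game with $D$ phases, each a polynomially long conversation with one prover, can be decided in space $n^{O(D)}$.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 explains why an online regret bound alone cannot give them. Section 5 describes the algorithm and sketches its analysis, and Section 6 lists open questions. Full proofs are in the appendices.

## 2 Preliminaries and Results

We treat explicitly given games first and refereed games second.

### 2.1 Extensive-Form Games

A game is a tree with $N$ nodes and height $H$. Every internal node belongs to Min, to Max, or to chance, and chance probabilities are positive. Each leaf $z\in\mathcal Z$ has a payoff $u(z)\in[-1,1]$. A player's nodes are partitioned into information sets. The nodes of an information set $I$ share a set of at most $A$ actions, where $A\ge2$.

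**Assumption 2.1 (perfect recall).** For every information set, the sequence of its owner's earlier information sets and actions is the same at all of its nodes.

A strategy $x$ of Min assigns a distribution $x_I$ over actions to each of Min's information sets, and likewise for Max. For a node $g$, let $x(g)$, $y(g)$ and $c(g)$ be the products of the probabilities of Min's, Max's and chance's moves on the path to $g$. Then

$$\pi^{x,y}(g)=c(g)\,x(g)\,y(g),\qquad U(x,y)=\sum_{z\in\mathcal Z}\pi^{x,y}(z)\,u(z).$$

Along a path from the root, list the player nodes and ignore the chance nodes. A *turn* is a maximal run of nodes in this list with the same owner. Suppose every path has at most $D\ge1$ turns, each containing at most $M\ge1$ player nodes. Put

$$L=2+M\lceil\log_2A\rceil .$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds and let $\varepsilon\in(0,1]$. A deterministic algorithm finds strategies with gap at most $\varepsilon$ in*

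$$T=\big\lceil(250L)^{2D+1}/\varepsilon\big\rceil$$

*iterations. An iteration takes $O(N)$ arithmetic operations, including exponentials and logarithms, in $O(H\log N)$ parallel steps. Numbers with $O(\log(N/\varepsilon)+D\log L)$ bits suffice.*

In particular, suppose $D$ is fixed and $H$ and $1/\varepsilon$ are polylogarithmic in $N$. Then the game is solved in polylogarithmic parallel time with nearly linear work. The algorithm is in Section 5.1, and the proof is in Appendices A and B.

### 2.2 Refereed Games

A referee is a polynomial-time machine with an input $w$ of length $n$ and a private random string $r\in\{0,1\}^m$, where $m=m(n)$ is a polynomial. It conducts at most $m$ exchanges with a yes-prover and a no-prover, following a schedule computed from $w$.

In an exchange, it sends one prover an $m$-bit question computed from $w$, $r$ and all previous answers, and it receives an $m$-bit answer. A prover knows $w$, remembers its own questions and answers, sees nothing else, and may randomize. Finally the referee accepts or rejects. It decides a language if, on every input, the prover arguing for the correct answer has a strategy that wins with probability at least $2/3$ against every strategy of the other.

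A *phase* is a maximal block of consecutive exchanges with the same prover. Let $\mathsf{RG}_D$ be the class of languages decided with at most $D$ phases.

In a *round*, both provers are questioned simultaneously. Let $\mathsf{RG}[k]$ be the class decided in $k$ rounds. It is also written $\mathsf{RG}(2k)$, counting questions and answers separately. Reversing the order of the provers in every second round shows that $\mathsf{RG}[k]\subseteq\mathsf{RG}_{k+1}$.

We use the following results of Feige and Kilian (1997):

$$\mathsf{RG}[1]=\mathsf{PSPACE},\qquad \mathsf{RG}[\mathrm{poly}]=\mathsf{EXP}.\tag{1}$$

**Theorem 2.3.** *For every $D=D(n)\ge1$, we have $\mathsf{RG}_D\subseteq\mathsf{DSPACE}(n^{O(D)})$. Consequently, for all constants $k\ge1$ and $D\ge2$,*

$$\mathsf{RG}[k]=\mathsf{RG}_D=\mathsf{PSPACE}.$$

Section 5.2 outlines the proof and Appendix C gives it in full.

**Notation.** Logarithms are natural unless indicated. For distributions $p,q$, write $\phi(p)=\sum_ap(a)\log p(a)$ and $d(p,q)=\|\sqrt p-\sqrt q\|_2$. This Hellinger distance satisfies $d^2\le\|p-q\|_1\le2$ and $d^2\le\mathrm{KL}(p\|q)$. For a player node $g$, let $k(g)$ be the index of its turn. Perfect recall makes $x(g)$ constant on each information set $I$ of Min, and we call this value $x(I)$. The average $\bar x$ of $x_1,\dots,x_T$ draws $t$ uniformly and plays $x_t$. Under perfect recall, such a mixture is equivalent to a strategy as defined above (Kuhn, 1953).

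## 3 Related Work

| Method | Games covered | Iterations |
|---|---|---|
| Zinkevich et al. (2007) | all | $\mathrm{poly}(N)/\varepsilon^2$ |
| Hoda et al. (2010); Farina et al. (2022); Fan et al. (2024) | all | $\mathrm{poly}(N)/\varepsilon$ |
| Feige and Kilian (1997) | one round | $\mathrm{polylog}\,N$, for fixed $\varepsilon$ |
| Gutoski and Wu (2013) | two phases | $\mathrm{poly}(H,\log N)$, for fixed $\varepsilon$ |
| Algorithm 1 (**this paper**) | all | $O(M\log A)^{2D+1}/\varepsilon$ |

*Table 1: Iteration bounds for zero-sum games with perfect recall. The last row improves on the first two when $D$ is small, and can be worse when $D$ is large.*

Koller and Megiddo (1992) solved these games in polynomial time by linear programming, which places refereed games in EXP. The closest predecessor of Theorem 2.3 is due to Gutoski and Wu (2013). They prove $\mathsf{RG}_2=\mathsf{PSPACE}$, even with quantum messages. Their referee finishes with one prover before addressing the other, so their result does not cover two general rounds. Our theorem covers any constant number of phases, with classical messages.

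Among first-order methods, the best general bounds known to us depend polynomially on the logarithm of the number of pure strategies (Farina et al., 2022; Fan et al., 2024). This logarithm can be linear in $N$ when $D=2$.

**Range-free learning.** Moulin et al. (2025) combine the multi-scale entropy of Bubeck et al. (2019) with coordinate-wise forms of the clipping of Cutkosky (2019) and the null updates of Orseau and Hutter (2021). Shibukawa and Ito (2026) treat lower moments. We use scale-dependent rates, like Moulin et al., but do not invoke their regret theorem. Our rates must be able to increase.

**Regularizers that depend on the opponent.** Sherman (2017) introduced such a regularizer for box–simplex games, and Boob et al. (2019) used an entropic version for packing and covering programs. With two turns, our regularizer is closely related to theirs. Diakonikolas and Kornowski (2026) obtain width-independent acceleration for packing and covering. In extensive-form games, the bidilated regularizer of Liu et al. (2025) weights local regularizers by both players' reach probabilities, with guarantees that depend on the size of the game. Weights that grow geometrically toward the root appear in Kroer et al. (2020). The new point here is that a ratio of order $L^2$ between successive turns suffices, even when the weights follow a moving opponent.

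**Analytic tools.** Cancelling prediction errors against stability terms is the standard analysis of optimistic self-play (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Combining Hellinger distance with the product form of transcript probabilities is familiar from communication complexity (Bar-Yossef et al., 2004). Foster et al. (2021) use it for changes of measure.

## 4 Range Terms in Games

We first show that range terms are unavoidable against an arbitrary opponent. We then show that the dependence on the number of turns is unlikely to be polynomial.

### 4.1 Range Terms against an Arbitrary Opponent

Let Max choose $(j,s)\in[K]\times\{-1,1\}$. Min observes $j$, chooses $s'\in\{-1,1\}$, and pays $ss'$. This game has $D=2$, $M=1$ and $A=2K$. At each iteration, the reach probabilities of Min's $K$ information sets sum to one, but their maxima over time can sum to $K$. A standard argument gives the following.

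**Proposition 4.1.** *If $K$ divides $T$, there is a random sequence of strategies of Max against which every online learner for Min has expected regret at least $\sqrt{KT/3}$.*

*Proof.* Max cycles through $j=1,\dots,K$ and uses independent uniform signs. The learner's expected loss is zero. Let $S_j$ be the sum of the $T/K$ signs used with $j$. The best fixed strategy has loss $-\sum_j|S_j|$. By Hölder's inequality, $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge\sqrt{T/(3K)}$. ∎

In the same game, Algorithm 1 with exact updates keeps the sum of the two players' regrets at $O(\log^5K)$ for all $T$. Its analysis must therefore use the behavior of both players.

### 4.2 Dependence on the Number of Turns

**Proposition 4.2.** *Suppose logspace-uniform circuits of polynomial size and depth $\mathrm{poly}(H,\log N)$ approximate the value of every game with perfect recall to within $1/4$. Then $\mathsf{PSPACE}=\mathsf{EXP}$.*

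*Proof.* By (1), every language in EXP has a referee. Its game, constructed in Appendix C, has $H,\log N\le\mathrm{poly}(n)$. The value is at least $1/3$ on yes-instances and at most $-1/3$ on no-instances. Each bit of the game's description is computable in polynomial space. Logspace-uniform circuits can be evaluated in space polynomial in their depth and the logarithm of their size (Borodin, 1977). ∎

## 5 Algorithms

Set

$$\rho=250L,\qquad \lambda_k=\rho^{2(D+1-k)}\quad(k=1,\dots,D+1).$$

Let $b_g$ be the action distribution that $(x,y)$ prescribes at a player node $g$. Both players use the regularizer

$$\psi(x,y)=\sum_{\text{player nodes }g}\lambda_{k(g)}\,\pi^{x,y}(g)\,\phi(b_g).$$

Since $\psi$ is an expectation over one play, its range does not depend on the number of information sets.

### 5.1 FTRL-based Self-Play

The players run optimistic Follow The Regularized Leader (FTRL), with objectives

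$$
\begin{aligned}
F_t(x)&=\sum_{s=1}^tU(x,y_s)+U(x,y_t)+\psi(x,y_t),\\
G_t(y)&=-\sum_{s=1}^tU(x_s,y)-U(x_t,y)+\psi(x_t,y)
\end{aligned}
$$

for $t\ge0$.

> **Algorithm 1: Reach-Scaled FTRL**
>
> **Inputs:** A game, a number of iterations $T$, and a tolerance $\delta\ge0$.
>
> **Initialize:** Let $x_0=x_1$ and $y_0=y_1$ be uniform at every information set.
>
> **For** $t=1,\dots,T$:
> 1. Choose $x_{t+1}$ with $F_t(x_{t+1})\le\min F_t+\delta$.
> 2. Choose $y_{t+1}$ with $G_t(y_{t+1})\le\min G_t+\delta$.
>
> **Return** the averages $\bar x,\bar y$ of iterates $1,\dots,T$.

Each update is a backward induction. At an information set $I$, Min uses exponential weights with learning rate $1/W_{t,I}$, where

$$W_{t,I}=\sum_{g\in I}\lambda_{k(g)}\,c(g)\,y_t(g).\tag{2}$$

Every information set thus has its own rate, matched to the scale it has just observed. Appendix A proves that

$$\operatorname{Gap}(\bar x,\bar y)\le\frac{6L\rho^{2D}}{T}+4\delta .\tag{3}$$

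*Proof sketch of (3).* As in Moulin et al. (2025), a change of rates is charged at the learner's own iterate. For Min, the resulting term is

$$\sum_Ix_{t+1}(I)\,(W_{t,I}-W_{t-1,I})\,\phi(x_{t+1,I}).$$

Our rates are not monotone, so these terms need not telescope. However, each player's objective also contains the other's entropy. When the two regret bounds are added, the first-order changes of $\psi$ do telescope. What remains are mixed differences, each involving a change in $x$ and a change in $y$.

A turn belongs to one player, so a mixed difference in turn $k$ must involve a change in an earlier turn. Earlier turns carry larger weights, and their stability terms pay for it.

The remaining difficulty is that a rarely reached information set can change its behavior completely in one iteration. We therefore cap the movement counted at each turn, by replacing KL divergence with squared Hellinger distance. Because the latter is at most $2$, changing the distribution under which it is averaged costs only movement in earlier turns. ∎

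### 5.2 Algorithm for Refereed Games

A referee with $D$ phases defines a game with $D$ turns and $L=\mathrm{poly}(n)$. Algorithm 1 approximates its value in $n^{O(D)}$ iterations. The iterates are exponentially large, so we do not store them. Each entry is recomputed when needed, and the recursion has depth $n^{O(D)}$.

## 6 Future Work

The constants in Theorem 2.2 are far too large for practical use, and we have not determined the best exponent of $L$. We also do not settle the quantum version of Theorem 2.3. Our proof uses the factorization of a transcript's probability into nonnegative contributions from the two players, which fails in the presence of interference. Finally, it would be interesting to obtain similar iteration bounds for coarse correlated equilibria of general-sum games with few turns.

## A Regret Analysis for Algorithm 1

### A.1 Turns as Single Moves

Call the first player node of a turn an *opening*. For $k\le D$, let $\mathcal N_k$ be the set of openings $h$ with $k(h)=k$, and put $\mathcal N_{D+1}=\mathcal Z$. A play visits each $\mathcal N_k$ at most once.

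The *exits* of an opening $h$ are the first leaves or opponent nodes on the paths below $h$. For an exit $g$, let $c_{h,g}$ be the product of the chance probabilities between $h$ and $g$. Let $p_h$ be the distribution of the exit when play starts at $h$. It depends only on the strategy of the owner of $h$, which we indicate by a superscript when needed. Define

$$\phi_h(p)=\sum_{g\text{ exit of }h}p(g)\log\frac{p(g)}{c_{h,g}}.$$

The ratio $p_h(g)/c_{h,g}$ is the product of the owner's action probabilities between $h$ and $g$. Hence $\phi_h(p_h)$ is the expected sum of $\phi(b_{g'})$ over the player nodes $g'$ visited during the turn. In particular, $-(L-2)\le\phi_h(p_h)\le0$, and

$$\psi(x,y)=\sum_{k=1}^D\lambda_k\sum_{h\in\mathcal N_k}\pi^{x,y}(h)\,\phi_h(p_h)\in[-R,0],\qquad R=(L-2)\sum_{k=1}^D\lambda_k.\tag{4}$$

**Lemma A.1.** *If $p,q$ are the exit distributions of $h$ under two strategies, then $|\phi_h(p)-\phi_h(q)|\le2L\,d(p,q)$.*

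*Proof.* Write $c_g=c_{h,g}$ and $K=A^M$. The uniform strategy reaches the exit $g$ with probability at least $c_g/K$, so $\sum_gc_g\le K$.

Let $f(s)=\sum_gs_g^2\log(s_g^2/c_g)$, which is continuously differentiable on the nonnegative orthant. Every $s$ on the segment from $\sqrt p$ to $\sqrt q$ satisfies $\|s\|_2\le1$ and $s_g^2\le c_g$. Since $\log v\le\sqrt v$, for $s_g>0$ we have

$$0\le\log\frac{c_g}{s_g^2}\le\log K+\frac{\sqrt{c_g/K}}{s_g}.$$

Therefore

$$|\partial_gf(s)|=2s_g\big|1+\log(s_g^2/c_g)\big|\le2(1+\log K)s_g+2\sqrt{c_g/K}.$$

Thus $\|\nabla f(s)\|_2\le2(2+\log K)\le2L$ along the segment. ∎

**Lemma A.2.** *Let two strategy profiles have reach probabilities $\pi,\pi'$ and exit distributions $p_h,p'_h$. For every $k\le D+1$,*

$$\Big(\sum_{g\in\mathcal N_k}\big(\sqrt{\pi(g)}-\sqrt{\pi'(g)}\big)^2\Big)^{1/2}\le\sum_{l<k}\Big(\sum_{h\in\mathcal N_l}\pi(h)\,d(p_h,p'_h)^2\Big)^{1/2}.$$

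*Proof.* Let $\pi^{(l)}$ be the reach probabilities of the random play that uses $p_h$ in the first $l$ turns and $p'_h$ afterwards. This play need not respect information sets. On $\mathcal N_k$ we have $\pi^{(0)}=\pi'$ and $\pi^{(k-1)}=\pi$.

Fix $1\le l<k$ and $g\in\mathcal N_k$. If $g$ has no ancestor in $\mathcal N_l$, then $\pi^{(l)}(g)=\pi^{(l-1)}(g)$. Otherwise, let $h$ be that ancestor and let $g'$ be its exit on the path to $g$. Then

$$\Big(\sqrt{\pi^{(l)}(g)}-\sqrt{\pi^{(l-1)}(g)}\Big)^2=\pi(h)\Big(\sqrt{p_h(g')}-\sqrt{p'_h(g')}\Big)^2\,\mathbb P'(g\mid g'),$$

where $\mathbb P'(g\mid g')$ is the probability that the second profile reaches $g$ when started at $g'$. For fixed $g'$, these probabilities sum to at most one over $g\in\mathcal N_k$. Sum over $g$, and apply the triangle inequality over $l$. ∎

### A.2 Stability of the Update

For a node $g$, let $\sigma(g)$ be Min's last pair $(I,a)$ of information set and action before $g$, or $\varnothing$ if there is none. By perfect recall, $\sigma(J)$ is well defined for each information set $J$ of Min. This relation arranges Min's information sets in a forest of height at most $H$.

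Fix $t$. Write $W_I=W_{t,I}$, let $I(g)$ be the information set of $g$, and set

$$\theta(\sigma)=\sum_{\substack{z\in\mathcal Z\\ \sigma(z)=\sigma}}c(z)u(z)\Big(y_t(z)+\sum_{s=1}^ty_s(z)\Big)+\sum_{\substack{g\text{ of Max}\\ \sigma(g)=\sigma}}\lambda_{k(g)}c(g)y_t(g)\,\phi(y_{t,I(g)}).$$

Then

$$F_t(x)=\theta(\varnothing)+\sum_Ix(I)\big[\langle x_I,\theta(I,\cdot)\rangle+W_I\phi(x_I)\big].$$

Given arbitrary numbers $V_I$, define

$$Q_I(a)=\theta(I,a)+\sum_{J:\,\sigma(J)=(I,a)}V_J,\qquad V_\varnothing=\theta(\varnothing)+\sum_{J:\,\sigma(J)=\varnothing}V_J.$$

We have $x(J)=x(I)x_I(a)$ if $\sigma(J)=(I,a)$, and $x(J)=1$ if $\sigma(J)=\varnothing$. The terms $V_J$ therefore cancel in the identity

$$F_t(x)=V_\varnothing+\sum_Ix(I)\big[\langle x_I,Q_I\rangle+W_I\phi(x_I)-V_I\big].\tag{5}$$

**Lemma A.3.** *For every $t\ge0$, there is a minimizer $\hat x$ of $F_t$ such that every $x$ satisfies*

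$$F_t(x)-\min F_t\ge\sum_{\text{openings }h\text{ of Min}}\lambda_{k(h)}\,\pi^{x,y_t}(h)\,d(p_h^x,p_h^{\hat x})^2.$$

*The corresponding statement holds for $G_t$.*

*Proof.* Working upward through the forest, choose

$$V_I=\min_p\{\langle p,Q_I\rangle+W_I\phi(p)\},$$

and let $\hat x_I$ attain the minimum. Every bracket in (5) is nonnegative and vanishes at $\hat x$. Hence $\min F_t=V_\varnothing$.

If $W_I>0$, then $\hat x_I(a)\propto\exp(-Q_I(a)/W_I)$ and the bracket equals $W_I\,\mathrm{KL}(x_I\|\hat x_I)$. Substituting (2) gives

$$F_t(x)-\min F_t\ge\sum_{g\text{ of Min}}\lambda_{k(g)}\,\pi^{x,y_t}(g)\,\mathrm{KL}(x_{I(g)}\|\hat x_{I(g)}),$$

where nodes of reach probability zero are omitted. By the chain rule for KL divergence, the nodes in the turn opened by $h$ contribute $\lambda_{k(h)}\pi^{x,y_t}(h)\,\mathrm{KL}(p_h^x\|p_h^{\hat x})$. Now use $\mathrm{KL}\ge d^2$. ∎

### A.3 Changes in the Scales

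For $t\in[T]$, consider the nine profiles $(x_{t+i},y_{t+j})$ with $i,j\in\{-1,0,1\}$. Let $\pi_t^+(h)$ and $\pi_t^-(h)$ be the largest and smallest of their probabilities of reaching $h$. Put

$$\pi_t=\pi^{x_t,y_t},\qquad \omega_t(h)=\sqrt{\pi_t^+(h)}-\sqrt{\pi_t^-(h)}.$$

For an opening $h$, let $d_t(h)$ be the Hellinger distance between its exit distributions at iterations $t$ and $t+1$. Let $e_t(h)=\max\{d_{t-1}(h),d_t(h)\}$. The initialization gives $d_0=0$.

For an array $f_t(h)$, write $\|f\|_k^2=\sum_{t=1}^T\sum_{h\in\mathcal N_k}f_t(h)^2$. Define

$$\Delta_k=\|\sqrt{\pi^-}\,d\|_k,\qquad E_k=\|\sqrt\pi\,e\|_k,\qquad \Omega_k=\|\omega\|_k,$$

with $\Delta_{D+1}=E_{D+1}=0$. Finally, let

$$\|v\|_\lambda^2=\sum_{k=1}^{D+1}\lambda_kv_k^2,\qquad \Gamma=\|\Delta\|_\lambda^2.$$

The stability terms of FTRL will supply $\Gamma/2$. The next lemma shows that $\Gamma$ also controls the changes in reach probabilities.

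**Lemma A.4.** *We have $\|\Omega\|_\lambda\le(6/\rho)\sqrt\Gamma$ and $\|E\|_\lambda\le\frac32\sqrt\Gamma$.*

*Proof.* We have $\pi_t\le\pi_t^+$, and also $\pi_t\le\pi_{t-1}^+$ when $t\ge2$. Since $e_t^2\le d_{t-1}^2+d_t^2$ and $d_0=0$, it follows that $E_k\le\sqrt2\,\|\sqrt{\pi^+}d\|_k$. The cap $d_t\le\sqrt2$ gives

$$\sqrt{\pi_t^+}\,d_t\le\sqrt{\pi_t^-}\,d_t+\sqrt2\,\omega_t.$$

Therefore

$$E_k\le\sqrt2\,\Delta_k+2\Omega_k.\tag{6}$$

Let $P_k=\sum_{l<k}E_l$. For each of the eight offsets $(i,j)\ne(0,0)$, write $\pi_t^{ij}=\pi^{x_{t+i},y_{t+j}}$. The exit distribution of this profile at $h$ is within $e_t(h)$ of that of $(x_t,y_t)$. Lemma A.2 and Minkowski's inequality over $t$ give $\|\sqrt{\pi^{ij}}-\sqrt\pi\|_k\le P_k$. At every node,

$$\omega_t^2\le2\Big(\sqrt{\pi_t^+}-\sqrt{\pi_t}\Big)^2+2\Big(\sqrt{\pi_t}-\sqrt{\pi_t^-}\Big)^2\le2\sum_{(i,j)\ne(0,0)}\Big(\sqrt{\pi_t^{ij}}-\sqrt{\pi_t}\Big)^2.$$

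Thus $\Omega_k\le4P_k$ for all $k\le D+1$. Together with (6), this yields

$$P_1=0,\qquad P_{k+1}\le9P_k+\sqrt2\,\Delta_k\quad(k\le D).$$

Because $\lambda_{k+1}=\lambda_k/\rho^2$, we obtain $\|P\|_\lambda\le\rho^{-1}\big(9\|P\|_\lambda+\sqrt{2\Gamma}\big)$. Since $\rho\ge750$,

$$\|\Omega\|_\lambda\le\frac{4\sqrt2}{\rho-9}\sqrt\Gamma\le\frac6\rho\sqrt\Gamma .$$

Applying (6) again gives $\|E\|_\lambda\le(\sqrt2+12/\rho)\sqrt\Gamma\le\frac32\sqrt\Gamma$. ∎

For a function $f$ of two strategies, write $f^t_{i,j}=f(x_{t+i},y_{t+j})$. For $i,j\in\{-1,0\}$, define the mixed difference

$$\square^t_{i,j}f=f^t_{i+1,j+1}-f^t_{i+1,j}-f^t_{i,j+1}+f^t_{i,j}.$$

**Lemma A.5.** *For all $i,j\in\{-1,0\}$,*

$$\sum_{t=1}^T|\square^t_{i,j}U|\le0.01\,\Gamma,\qquad \sum_{t=1}^T|\square^t_{i,j}\psi|\le0.15\,\Gamma.$$

*Proof.* Fix $t$ and a node $h$, and suppress $h$ in the notation. Let $x,x'$ be Min's factors in its reach probability at iterations $t+i$ and $t+i+1$. Let $y,y'$ be Max's factors at iterations $t+j$ and $t+j+1$.

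Let $x^\pm$ and $y^\pm$ be the largest and smallest factors over iterations $t-1,t,t+1$, so that $\pi_t^\pm=c\,x^\pm y^\pm$. The arithmetic–geometric mean inequality, applied to $x^+y^-+x^-y^+$, gives

$$c\,|x'-x|\,|y'-y|\le c\,(x^+-x^-)(y^+-y^-)\le\pi_t^++\pi_t^--2\sqrt{\pi_t^+\pi_t^-}=\omega_t^2.\tag{7}$$

Apply (7) at the leaves. Since $|u|\le1$ and $\lambda_{D+1}=1$, Lemma A.4 gives

$$\sum_t|\square^t_{i,j}U|\le\Omega_{D+1}^2\le\frac{36}{\rho^2}\,\Gamma\le0.01\,\Gamma.$$

Now let $h$ be an opening of Min. The case of Max is symmetric. Let $\varphi,\varphi'$ be the values of $\phi_h(p_h)$ at iterations $t+i$ and $t+i+1$. They do not depend on Max's strategy, so the mixed difference of $\pi(h)\phi_h(p_h)$ is

$$c\,(y'-y)(x'\varphi'-x\varphi)=c\,(y'-y)(x'-x)\varphi'+c\,x\,(y'-y)(\varphi'-\varphi).$$

By (7), the first term has absolute value at most $L\omega_t^2$. For the second, Lemma A.1 gives $|\varphi'-\varphi|\le2Le_t$, and

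$$c\,x\,|y'-y|\le\pi_t^+-\pi_t^-=\omega_t^2+2\omega_t\sqrt{\pi_t^-}\le\omega_t^2+2\omega_t\sqrt{\pi_t}.$$

Since $e_t\le\sqrt2$ and $1+2\sqrt2\le4$, the two terms together have absolute value at most $4L(\omega_t^2+\omega_t\sqrt{\pi_t}\,e_t)$. Sum over $t$ and over the terms of (4). The Cauchy–Schwarz inequality and Lemma A.4 give

$$\sum_t|\square^t_{i,j}\psi|\le4L\big(\|\Omega\|_\lambda^2+\|\Omega\|_\lambda\|E\|_\lambda\big)\le\Big(\frac{144L}{\rho^2}+\frac{36L}{\rho}\Big)\Gamma\le0.15\,\Gamma.\qquad∎$$

### A.4 The Duality Gap

**Theorem A.6.** *For every $T\ge1$ and $\delta\ge0$, Algorithm 1 satisfies*

$$T\operatorname{Gap}(\bar x,\bar y)\le5R+10+4T\delta.$$

*In particular, (3) holds.*

*Proof.*

**Step 1: collect the stability terms.** Apply Lemma A.3 to $F_{t-1}$ at both $x_t$ and $x_{t+1}$. Both $\pi^{x_t,y_{t-1}}$ and $\pi^{x_{t+1},y_{t-1}}$ are at least $\pi_t^-$. The triangle inequality for $d$ gives

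$$\big[F_{t-1}(x_{t+1})-\min F_{t-1}\big]+\big[F_{t-1}(x_t)-\min F_{t-1}\big]\ge\frac12\sum_{\text{openings }h\text{ of Min}}\lambda_{k(h)}\pi_t^-(h)\,d_t(h)^2.$$

The second bracket is at most $\delta$ for $t\ge2$. For $t=1$ it is at most $R+2$, because $F_0$ takes values in $[-1-R,1]$. The update also gives

$$\min F_t+\delta\ge F_t(x_{t+1})=F_{t-1}(x_{t+1})+2U^t_{1,0}-U^t_{1,-1}+\psi^t_{1,0}-\psi^t_{1,-1}.$$

The same argument applies to Max, for whom

$$G_t(y_{t+1})-G_{t-1}(y_{t+1})=-2U^t_{0,1}+U^t_{-1,1}+\psi^t_{0,1}-\psi^t_{-1,1}.$$

Sum over $t$ and both players, using $\min F_0,\min G_0\ge-1-R$. This gives

$$\min F_T+\min G_T\ge\frac\Gamma2-4R-6-4T\delta+\sum_{t=1}^TZ_t,\tag{8}$$

where

$$Z_t=2U^t_{1,0}-U^t_{1,-1}-2U^t_{0,1}+U^t_{-1,1}+\psi^t_{1,0}-\psi^t_{1,-1}+\psi^t_{0,1}-\psi^t_{-1,1}.$$

**Step 2: telescope the first-order terms.** Put

$$\Phi_t=U(x_{t+1},y_t)-U(x_t,y_{t+1})+\psi(x_t,y_t).$$

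Expanding the mixed differences shows that

$$Z_t=\Phi_t-\Phi_{t-1}+\square^t_{0,-1}U-\square^t_{-1,0}U+\square^t_{0,-1}\psi+\square^t_{-1,0}\psi+\square^t_{-1,-1}\psi.$$

The initialization gives $\Phi_0=\psi(x_0,y_0)\le0$, and $\Phi_T\ge-2-R$. By Lemma A.5,

$$\sum_{t=1}^TZ_t\ge-2-R-0.47\,\Gamma.$$

Substituting in (8) and using $\Gamma\ge0$ yields

$$\min F_T+\min G_T\ge-5R-8-4T\delta.$$

**Step 3: compare with best responses.** Since $\psi\le0$ and $|U|\le1$,

$$\min F_T\le T\min_xU(x,\bar y)+1,\qquad \min G_T\le-T\max_yU(\bar x,y)+1.$$

Adding these and using Step 2 proves the first claim. Finally, $R\le1.01(L-2)\rho^{2D}$, so $5R+10\le6L\rho^{2D}$. ∎

## B Computing the Update in Algorithm 1

Exact reach probabilities can become extremely small. This causes no difficulty, because Theorem A.6 requires only additive accuracy in the objectives.

**Lemma B.1.** *Let $\delta\in(0,1]$ and $B=\lceil C\log(NT\lambda_1/\delta)\rceil$, for a sufficiently large absolute constant $C$. Algorithm 1 can be implemented with all action probabilities multiples of $2^{-B}$. Each iteration takes $O(N)$ operations on $O(B)$-bit numbers. It consists of $O(H)$ stages, in each of which every new number is a sum, a minimum, or a scalar function of boundedly many earlier numbers.*

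*Proof.* We describe Min's update. Put $\zeta=\delta/(5N)$.

A downward pass approximates the products $c(g)y_t(g)$, each of which has at most $H$ factors in $[0,1]$. Keeping running sums over $t$, we obtain coefficients $\tilde\theta$ within $\zeta$ of $\theta$. Replacing $\theta$ by $\tilde\theta$ changes $F_t$ by at most $N\zeta$, uniformly in $x$.

Now work upward through Min's information sets. Form $\tilde Q_I$ exactly from $\tilde\theta$ and the numbers $\tilde V_J$ already computed. For $f_I(p)=\langle p,\tilde Q_I\rangle+W_I\phi(p)$, compute $\tilde V_I$ and $x_I$ such that

$$|\tilde V_I-\min f_I|\le\zeta,\qquad f_I(x_I)\le\min f_I+\zeta.\tag{9}$$

Identity (5) holds for arbitrary numbers $V_I$, so it applies to the perturbed objective with $\tilde V_I$. Each bracket is at least $-\zeta$ for every strategy and at most $2\zeta$ for the computed one. The computed strategy is thus within $3N\zeta$ of the perturbed minimum, and within $5N\zeta=\delta$ of $\min F_t$.

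It remains to achieve (9). Choose $\tilde W\ge\zeta/(8L)$ with $|\tilde W-W_I|\le\zeta/(4L)$. Using $\tilde W$ in place of $W_I$ changes $f_I$ by at most $\zeta/4$. With $Q_{\min}=\min_a\tilde Q_I(a)$, put

$$v_a=\exp\big(-(\tilde Q_I(a)-Q_{\min})/\tilde W\big).$$

The modified problem has minimizer $v/\sum_av_a$ and value $Q_{\min}-\tilde W\log\sum_av_a$. Here $v_a\in[0,1]$ and $\sum_av_a\in[1,A]$. All of $|\tilde Q_I(a)|$, $\tilde W$ and $1/\tilde W$ are polynomially bounded in $NT\lambda_1/\delta$. Fixed-point arithmetic with $O(B)$ bits therefore computes the minimizer and the value to accuracy $2^{-B}$.

Approximate the probabilities from below by nonnegative multiples of $2^{-B}$, and give the remaining mass to the first action. The $\ell_1$ error is $\nu=O(A2^{-B})$. The proof of Lemma A.1, with all $c_g=1$, shows that this changes $f_I$ by at most

$$\nu\|\tilde Q_I\|_\infty+2LW_I\sqrt\nu.$$

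For sufficiently large $C$, this is at most $\zeta/2$, which gives (9).

Each node contributes to a bounded number of sums, so the total number of operations is $O(N)$. Each pass has $O(H)$ stages. ∎

*Proof of Theorem 2.2.* Take $\delta=\varepsilon/8$ and $T=\lceil\rho^{2D+1}/\varepsilon\rceil$. By (3), the gap is at most $6\varepsilon/250+\varepsilon/2\le\varepsilon$. Lemma B.1 gives the operation count and $B=O(\log(N/\varepsilon)+D\log L)$. A sum or minimum of at most $N$ numbers takes $O(\log N)$ parallel steps. ∎

## C Proof of Theorem 2.3

**Step 1: construct the game.** Fix a referee with at most $D$ phases and an input $w$. Chance first draws $r$. Every later node is a tuple $(r,a_1,\dots,a_i)$ listing the answers so far. Max is the yes-prover and Min is the no-prover. The payoff is $1$ on acceptance and $-1$ on rejection.

Two nodes share an information set when they belong to the same exchange and the addressed prover has the same view. The view consists of its questions, including the current one, and its earlier answers. This game has perfect recall and at most $D$ turns, and

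$$A=2^m,\qquad M\le m,\qquad H\le m+1,\qquad \log N=O(m^2),\qquad L\le m^2+2.$$

Its value is at least $1/3$ on yes-instances and at most $-1/3$ on no-instances.

Run the algorithm of Theorem 2.2 with $\varepsilon=1/4$. Both the value and $U(\bar x,\bar y)$ lie in the interval $[\min_xU(x,\bar y),\max_yU(\bar x,y)]$, which has length at most $1/4$. It therefore suffices to compute

$$U(\bar x,\bar y)=\frac1{T^2}\sum_{s,t=1}^T\sum_{z\in\mathcal Z}c(z)\,x_s(z)\,y_t(z)\,u(z)$$

to within $1/20$ and report its sign. We have $T=n^{O(D)}$. We may assume $D\le m$, so every number in the computation has $\mathrm{poly}(n)$ bits.

**Step 2: recompute instead of storing.** By Lemma B.1, the computation is a sequence of $O(TH)$ tables. Entries are indexed by nodes, views and actions, all of which are strings of polynomial length.

Running the referee determines in polynomial time a node's owner, its information set, its payoff if it is a leaf, and each player's last information set and action. Hence the terms of any sum or minimum in the algorithm can be enumerated in polynomial space. Given access to earlier tables, each entry can be computed with a counter, an accumulator and polynomial additional space.

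Evaluate entries recursively, recomputing an earlier entry whenever it is requested. The computation is deterministic, so repeated requests return the same value. The recursion has depth $O(TH)$, and each level uses polynomial space. The total space is $n^{O(D)}$, which proves the first claim.

**Step 3: conclude.** For constant $D$, this space bound is polynomial. For constants $k\ge1$ and $D\ge2$, equation (1) now gives

$$\mathsf{PSPACE}=\mathsf{RG}[1]\subseteq\mathsf{RG}[k]\subseteq\mathsf{RG}_{k+1}\subseteq\mathsf{PSPACE}$$

and

$$\mathsf{PSPACE}=\mathsf{RG}[1]\subseteq\mathsf{RG}_D\subseteq\mathsf{PSPACE}.\qquad∎$$
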